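\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title[Equilibrium for semicontinuous max-plus payoff]{Equilibrium for semicontinuous max-plus payoff: existence and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Radul proved that an $n$-player game with compact strategy spaces and continuous payoffs has an equilibrium under uncertainty with max-plus payoff, the beliefs being tensor products of possibility capacities. We prove this for bounded upper semicontinuous payoffs, provided that the best payoff of each player depends continuously on the opponents' strategies. Without the proviso we obtain an approximate equilibrium whose error is the largest jump of the best payoff. For two players on infinite metrizable compacta this error is optimal for every prescribed pair of best payoff functions. For upper semicontinuous payoffs in $[0,1]$, a $1/2$-equilibrium always exists and the constant is optimal. The same constant governs computation in finite normal form games with rational payoffs in $[0,1]$: a $1/2$-equilibrium can be found in polynomial time, while finding an $\e$-equilibrium is PPAD-complete for all fixed $n\ge3$ and $\e<1/2$.
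\end{abstract}

\maketitle

\section{Introduction}

Nash's theory describes what a player expects of the others by a probability measure. Dow and Werlang \cite{DW} allowed these beliefs to be non-additive, evaluated payoffs by the Choquet integral, and called the resulting solution an equilibrium under uncertainty. Eichberger and Kelsey \cite{EK} treated more than two players. Versions for the Sugeno integral and for t-normed integrals on compacta are due to Radul \cite{R4,R5}. Capacities as mixed strategies were studied in \cite{KZ,R6}.

The max-plus integral was brought into this theory in \cite{R}. The main result there (Theorem~5) says that every game with compact strategy spaces and continuous payoffs has an equilibrium under uncertainty in which the beliefs are tensor products of possibility capacities. A companion result (Theorem~3) gives a Nash min-equilibrium in possibility capacities. Neither theorem says which possibility degrees are needed or how an equilibrium can be found.

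For finite two-player games, an equilibrium of this kind is a tropical Nash equilibrium. Allamigeon, Gaubert and Meunier \cite{AGM} showed how to compute one in polynomial time. Ben Amor, Fargier and Sabbadin \cite{BFS} obtained a polynomial algorithm for a different, ordinal notion of possibilistic equilibrium.

In this paper we strengthen the main theorem of \cite{R} in three ways. Let $m_i$ be the best payoff which player $i$ can obtain against a given profile of the opponents.

First, we weaken the hypothesis. For bounded upper semicontinuous payoffs there is an approximate equilibrium in which the error of player $i$ is at most the largest jump of $m_i$ (Theorem~\ref{main}). Thus an exact equilibrium exists whenever the functions $m_i$ are continuous. For two players on infinite metrizable compacta the bound is optimal for every prescribed pair $m_1,m_2$ (Theorem~\ref{sharp}). Upper semicontinuity of the payoffs together with continuity of $m_i$ is the condition used by Dasgupta and Maskin \cite{DM} for pure equilibria of quasiconcave games; see \cite{Zi} for related approximate results.

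Second, we strengthen the conclusion. When the $m_i$ are continuous, the logarithm of each positive possibility degree can be taken to be a sum of $n$ differences of their values. In particular, a finite game with integer payoffs has an equilibrium with integer logarithms, whatever the number of players. Probabilistic equilibria, in contrast, may all be irrational for three players. We prove a similar refinement of the min-equilibrium theorem for continuous payoffs (Theorem~\ref{min}).

Third, we determine how far the existence theorem is effective. For upper semicontinuous payoffs in $[0,1]$ there is always a $1/2$-equilibrium, and in a finite game with rational payoffs it can be found in polynomial time (Theorem~\ref{half}). Below $1/2$, existence may fail in infinite games, and computation in finite games is PPAD-complete for every fixed $n\ge3$ (Theorem~\ref{ppad}). So, unless PPAD has polynomial algorithms, the two-player result of \cite{AGM} does not extend to three players.

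Section~2 fixes notation. Section~3 contains two general lemmas and the min-equilibrium theorem. In Section~4 we prove the main existence theorem and its sharpness, and answer Problem~1 of \cite{R} in the negative. Section~5 deals with computation, and Section~6 concludes.

\section{Possibility capacities and max-plus integral: preliminaries}

A compactum is a nonempty compact Hausdorff space, and usc stands for upper semicontinuous. The following facts on capacities can be found in \cite{NZ,R6,R}.

A \emph{weight} on a compactum $Y$ is a usc function $\ell:Y\to[-\infty,0]$ with $\max\ell=0$. The formula $\mu(F)=\max_{y\in F}e^{\ell(y)}$, for nonempty closed $F$, is a bijection between weights and possibility capacities on $Y$. We identify the two and denote their space by $\Delta Y$. It is compact in the topology generated by the sets
$$
\{\ell\mid \max\nolimits_F\ell<a\}\quad(F\text{ closed}),\qquad
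\{\ell\mid \sup\nolimits_U\ell>a\}\quad(U\text{ open}).
$$
A point $y$ is called \emph{possible} if $\ell(y)>-\infty$. The weight of a tensor product of possibility capacities is the minimum of the weights of the factors.

The max-plus integral of $\varphi$ with respect to a capacity $\mu$ is
$$
\int_Y^{\vee+}\varphi\,d\mu=\max_{t\in\R}\bigl(t+\ln\mu(\{\varphi\ge t\})\bigr).
$$
The definition applies unchanged to bounded usc functions, since their sets $\{\varphi\ge t\}$ are closed. If $\mu$ has weight $\ell$, the integral equals $\max_Y(\varphi+\ell)$.

A \emph{game} consists of compacta $X_1,\dots,X_n$, where $n\ge2$, and bounded usc payoffs $p_i$ on $X=\prod_jX_j$. We put $X_{-i}=\prod_{j\ne i}X_j$. A \emph{profile} is an element $\ell=(\ell_1,\dots,\ell_n)$ of $\prod_j\Delta X_j$. The belief $\mu_i^*=\bigotimes_{j\ne i}\mu_j$ of player $i$ has the weight
$$
\ell_{-i}(y)=\min_{j\ne i}\ell_j(y_j),\qquad y\in X_{-i}.
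$$
Hence the expected payoff of a pure strategy $x_i$ is
\begin{equation}\label{P}
P_i(x_i,\ell)=\max_{y\in X_{-i}}\bigl(p_i(x_i,y)+\ell_{-i}(y)\bigr).
\end{equation}
The \emph{best payoff} of player $i$ is the bounded usc function $m_i(y)=\max_{x_i}p_i(x_i,y)$ on $X_{-i}$. We write
$$
V_i(\ell)=\max_{x_i\in X_i}P_i(x_i,\ell)=\max_{X_{-i}}(m_i+\ell_{-i}).
$$
All these maxima are attained, by upper semicontinuity.

\begin{df}
A profile $\ell$ is an \emph{$(\e_1,\dots,\e_n)$-equilibrium} if
$$
P_i(x_i,\ell)\ge V_i(\ell)-\e_i
$$
for every $i$ and every possible $x_i\in X_i$. If all $\e_i$ equal $\e$, we speak of an \emph{$\e$-equilibrium}, and if $\e=0$, of an \emph{equilibrium}.
\end{df}

Let $R_j$ be the set of maximizers of $P_j(\cdot,\ell)$. In \cite{R} the system $(\mu_1^*,\dots,\mu_n^*)$ is called an equilibrium under uncertainty if $\mu_i^*(X_{-i}\setminus\prod_{j\ne i}R_j)=0$ for all $i$. This holds exactly when every possible strategy of every player $j$ lies in $R_j$. So an equilibrium in our sense is precisely the object provided by \cite[Theorem~5]{R}.

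The next lemma is essentially \cite[Lemma~8]{R}. We include a short proof.

\begin{lemma}\label{cont}
If $p_i$ is continuous, then $P_i$ is continuous on $X_i\times\prod_j\Delta X_j$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{equi}
|P_i(x_i,\ell)-P_i(z_i,\ell)|\le\max_y|p_i(x_i,y)-p_i(z_i,y)|,
\end{equation}
and the right side tends to $0$ as $z_i\to x_i$. So it suffices to prove continuity in $\ell$ for fixed $x_i$. Given $\delta>0$, cover $X_{-i}$ by finitely many open boxes $\prod_{j\neq i}U_j^k$ on whose closures $p_i(x_i,\cdot)$ varies by at most $\delta$. Let $c_k$ be its minimum on the $k$-th closure. The functions
$$
\max_k\Bigl(c_k+\min_{j\ne i}\sup_{U_j^k}\ell_j\Bigr)\quad\text{and}\quad
\max_k\Bigl(c_k+\min_{j\ne i}\max_{\overline{U_j^k}}\ell_j\Bigr)
$$
are respectively lower and upper semicontinuous in $\ell$. Both are within $\delta$ of $P_i(x_i,\ell)$, and $\delta$ is arbitrary.
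\end{proof}

\section{Nash equilibrium in mixed strategies}

We begin with a fixed point lemma for continuous payoffs. For $\sigma=1$ its existence part is \cite[Theorem~5]{R}. The proof below needs no abstract convexity. It uses a max-plus analogue of the logit response of \cite{MP}.

\begin{lemma}\label{fix}
Let the payoffs be continuous and let $\sigma\in\{1,-1\}$. The set $E$ of profiles $\ell$ such that, for each $i$, every possible $x_i$ maximizes $\sigma P_i(\cdot,\ell)$ is nonempty and closed.
\end{lemma}

\begin{proof}
Put $g_i(x_i,\ell)=\max_z\sigma P_i(z,\ell)-\sigma P_i(x_i,\ell)$. Formulas \eqref{P} and \eqref{equi} remain meaningful for all $\ell$ in the Banach space $\prod_jC(X_j)$, and $P_i$ is $1$-Lipschitz in $\ell$ for the supremum norm. By \eqref{equi}, the functions $g_i(\cdot,\ell)$ are uniformly bounded and equicontinuous. Thus, for each positive integer $k$, the map $\ell\mapsto(-kg_i(\cdot,\ell))_{i=1}^n$ is a continuous self-map of this space with relatively compact range. By Schauder's theorem it has a fixed point $\ell^k$. As $\min_{x_i}g_i(x_i,\ell^k)=0$, this point is a profile.

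Consider a profile $\ell\notin E$. Some possible $x_i$ has $g_i(x_i,\ell)>0$. By Lemma~\ref{cont} there are $\delta>0$ and open neighborhoods $U$ of $x_i$ and $O$ of $\ell$ such that
$$
g_i>\delta\ \text{ on }U\times O,\qquad \sup\nolimits_U\ell'_i>-1/\delta\ \text{ for all }\ell'\in O.
$$
Then $O$ misses $E$, so $E$ is closed. Moreover, $\ell^k\in O$ implies $\ell^k_i<-k\delta$ on $U$, and hence $k<\delta^{-2}$. Therefore every cluster point of the sequence $(\ell^k)$ in the compact space $\prod_j\Delta X_j$ belongs to $E$.
\end{proof}

The second lemma will let us move the weights onto a scale determined by the payoffs. For nonempty compact sets $K_1,\dots,K_n\subset\R$ put $d=\max_i(\max K_i-\min K_i)$ and
$$
\Sigma(K_1,\dots,K_n)=\{-\infty\}\cup\Bigl([-d,0]\cap\Bigl\{\sum_{i=1}^n(a_i-b_i)\Bigm| a_i,b_i\in K_i\Bigr\}\Bigr).
$$

\begin{lemma}\label{round}
Let $\min K_i\le v_i\le\max K_i$ for all $i$. There are $w_1,\dots,w_n\in\R$ and a nondecreasing usc map $\rho:[-\infty,0]\to\Sigma(K_1,\dots,K_n)$ such that $\rho(0)=0$, $\rho(-\infty)=-\infty$ and, for all $i$, $c\in K_i$ and $t\in[-\infty,0]$,
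\begin{equation}\label{imp}
c+t\le v_i\ \Rightarrow\ c+\rho(t)\le w_i,\qquad
c+t\ge v_i\ \Rightarrow\ c+\rho(t)\ge w_i.
\end{equation}
\end{lemma}

\begin{proof}
Put $T_0=\{0\}$, $T_i=v_i-K_i$ and $T=\bigcup_{i=0}^nT_i$. Let $Q$ be the set of vectors $(s_0,\dots,s_n)$ with $s_0=0$ such that
$$
a+s_i\le b+s_j\quad\text{whenever } i\ne j,\ a\in T_i,\ b\in T_j,\ a\le b.
$$
For a given ordered pair $(i,j)$ this condition is either void or a single inequality $s_i-s_j\le c_{ij}$. Here $c_{ij}$ is the minimum of the differences $b-a$ involved, which is attained by compactness. Clearly $0\in Q$. Since $\min T_i\le0\le\max T_i$, every $s\in Q$ satisfies
\begin{equation}\label{str}
\min T_i+s_i\le0\le\max T_i+s_i.
\end{equation}
So $Q$ is a nonempty polytope. Fix an extreme point $s$ of $Q$.

Join $i,j\in\{0,\dots,n\}$ by an edge if $T_i+s_i$ meets $T_j+s_j$. This graph is connected. Otherwise take a component not containing $0$. All inequalities linking it with its complement are strict, since an equality would give an edge. Then its coordinates can be shifted together a little in both directions, which contradicts extremality.

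Define $\tau:T\to\R$ by $\tau(a)=a+s_i$ for $a\in T_i$. By the definition of $Q$, this map is well defined and nondecreasing. It is continuous because the sets $T_i$ are closed, and $\tau(0)=0$. Let $a\in T_i$ and $a\le0$. Then $-d\le\tau(a)\le0$ by \eqref{str}. Following a simple path from $0$ to $i$, and picking a common point for each of its edges, we write $\tau(a)$ as a sum of elements of $K_j-K_j$ with distinct indices $j$. Since $0\in K_j-K_j$ for the remaining indices, $\tau(a)\in\Sigma(K_1,\dots,K_n)$.

Now put $w_i=v_i+s_i$ and
$$
\rho(t)=\tau\bigl(\max\{a\in T\mid a\le t\}\bigr),
$$
with $\rho(t)=-\infty$ if there is no such $a$. For real $r\le0$ we have $\{\rho\ge r\}=[a_r,0]$, where $a_r$ is the least $a\in T$ with $\tau(a)\ge r$. So $\rho$ is usc. Finally, \eqref{imp} follows from the monotonicity of $\tau$, because $v_i-c\in T_i$ and $\tau(v_i-c)=w_i-c$.
\end{proof}

If $\ell$ is a profile, then so is $\ell'=(\rho\circ\ell_j)_{j=1}^n$. It satisfies $\ell'_{-i}=\rho\circ\ell_{-i}$, and each strategy possible for $\ell'$ is possible for $\ell$.

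In the game in possibility capacities studied in \cite[Section~3]{R}, the payoff of player $i$ is
$$
r_i(\ell)=\max_{x\in X}\bigl(p_i(x)+\min_j\ell_j(x_j)\bigr).
$$
A profile is a Nash min-equilibrium (max-equilibrium) if no player $i$ can decrease (increase) $r_i$ by changing $\ell_i$. Directly from the definitions,
\begin{equation}\label{sand}
\max_{\ell_i(x_i)=0}P_i(x_i,\ell)\le r_i(\ell)\le\sup_{\ell_i(x_i)>-\infty}P_i(x_i,\ell).
\end{equation}

\begin{theorem}\label{min}
Let the payoffs be continuous. There is a profile $\ell$ with values in $\Sigma(p_1(X),\dots,p_n(X))$ such that, for each $i$, every possible $x_i$ minimizes $P_i(\cdot,\ell)$. This profile is a Nash min-equilibrium.
\end{theorem}

\begin{proof}
Take $\ell'$ from Lemma~\ref{fix} with $\sigma=-1$. Apply Lemma~\ref{round} to $K_i=p_i(X)$ and $v_i=\min P_i(\cdot,\ell')$, and put $\ell_j=\rho\circ\ell'_j$. The second implication in \eqref{imp} gives $P_i(x_i,\ell)\ge w_i$ for all $x_i$. The first gives $P_i(x_i,\ell)\le w_i$ for all possible $x_i$. This proves the first claim. By \eqref{sand} we have $r_i(\ell)\le w_i$. Since $P_i$ does not depend on $\ell_i$, \eqref{sand} also shows that every deviation of player $i$ yields at least $w_i$.
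\end{proof}

\section{Equilibrium under uncertainty}

We first prove a statement in which payoffs do not appear. One should think of $B_i$ as a set of good replies and of $h_i$ as the payoff which they secure.

\begin{proposition}\label{core}
For each $i$ let $h_i\in C(X_{-i})$, and let $B_i\subset X$ be a closed set which projects onto $X_{-i}$. There is a profile $\ell$ with values in $\Sigma(h_1(X_{-1}),\dots,h_n(X_{-n}))$ such that for every $i$ and every possible $x_i$ some maximizer $y$ of $h_i+\ell_{-i}$ satisfies $(x_i,y)\in B_i$.
\end{proposition}

\begin{proof}
Consider all tuples $u=(u_1,\dots,u_n)$ of nonnegative continuous functions on $X$ with $u_i=0$ on $B_i$. Let $E(u)$ be the set of equilibria of the game with payoffs $h_i(x_{-i})-u_i(x)$. It is nonempty and closed by Lemma~\ref{fix}. In each of these games the best payoff is $h_i$, so $V_i(\ell)=\max(h_i+\ell_{-i})$ does not depend on $u$. On the other hand, $P_i$ can only decrease when $u$ increases. Hence $E(u+u')\subset E(u)\cap E(u')$. By compactness, some profile $\ell$ belongs to all the sets $E(u)$.

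Put $v_i=\max(h_i+\ell_{-i})$, and let $Y_i$ be the closed set on which this maximum is attained. Suppose that $x_i$ is possible and $\{x_i\}\times Y_i$ misses $B_i$. By Urysohn's lemma there is a tuple $u$ as above with $u_i=1$ on $\{x_i\}\times Y_i$. Then
$$
h_i(y)-u_i(x_i,y)+\ell_{-i}(y)<v_i\quad\text{for all }y\in X_{-i}.
$$
The left side attains its maximum, so $\ell\notin E(u)$, a contradiction. Thus $\{x_i\}\times Y_i$ meets $B_i$ for every possible $x_i$.

Apply Lemma~\ref{round} to $K_i=h_i(X_{-i})$ and these $v_i$, and put $\ell'_j=\rho\circ\ell_j$. By \eqref{imp} we have $h_i+\ell'_{-i}\le w_i$ everywhere, with equality on $Y_i$. So $\ell'$ has all the required properties.
\end{proof}

For a bounded usc function $m$ on a compactum, let $\underline m(y)=\sup_{U}\inf_Um$, where $U$ runs over the neighborhoods of $y$. This function is lower semicontinuous. The \emph{largest jump} of $m$ is
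$$
\omega(m)=\sup(m-\underline m).
$$
It vanishes exactly when $m$ is continuous. We can now state the main result.

\begin{theorem}\label{main}
Consider an $n$-player game with compact strategy spaces and bounded usc payoffs.
\begin{enumerate}
\item The game has an $(\omega(m_1),\dots,\omega(m_n))$-equilibrium.
\item If $m_1,\dots,m_n$ are continuous, it has an equilibrium whose weights take values in $\Sigma(m_1(X_{-1}),\dots,m_n(X_{-n}))$.
\item If, in addition, each $m_i$ is integer-valued and $\max m_i-\min m_i\le d$ for an integer $d$, these values lie in $\{0,-1,\dots,-d,-\infty\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The Kat\v etov--Tong theorem \cite{To} says that on a normal space a continuous function can be inserted between a usc function and a lower semicontinuous function above it. As $m_i-\omega(m_i)\le\underline m_i\le m_i$, we obtain $h_i\in C(X_{-i})$ with
$$
m_i-\omega(m_i)\le h_i\le m_i.
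$$
The set $B_i=\{x\in X\mid p_i(x)\ge h_i(x_{-i})\}$ is closed, since $p_i$ is usc. It projects onto $X_{-i}$, since $h_i\le m_i$.

Take $\ell$ from Proposition~\ref{core}. For a possible $x_i$ and the corresponding $y$,
$$
P_i(x_i,\ell)\ge p_i(x_i,y)+\ell_{-i}(y)\ge\max(h_i+\ell_{-i})\ge V_i(\ell)-\omega(m_i).
$$
This proves (1). If $m_i$ is continuous, then $h_i=m_i$, which gives (2) and (3).
\end{proof}

Continuous payoffs have continuous best payoffs, so (2) contains \cite[Theorem~5]{R}. It also applies to discontinuous games such as the demand game, where $X_i=[0,1]$ and $p_i(x)$ equals $x_i$ if $\sum_jx_j\le1$ and $0$ otherwise. The scale in (3) cannot be reduced, as the next example shows.

\begin{ex}
Let $X_1=X_2=\{0,\dots,d\}$. Put $p_1(x,y)=y+1$ if $x=y$, put $p_2(x,y)=1$ if $y\equiv x+1\pmod{d+1}$, and let all other payoffs be $0$. Then $m_1(y)=y+1$ and $m_2=1$, so $V_1,V_2\ge1$. In an equilibrium, if $x$ is possible for player $1$, then $x+1+\ell_2(x)=V_1$, so $x$ is possible for player $2$. If $y$ is possible for player $2$, then $y-1\pmod{d+1}$ is possible for player $1$. Hence all strategies are possible and $\ell_2(y)=-y$ for all $y$.
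\end{ex}

For two players, part (1) of Theorem~\ref{main} is the best possible statement in terms of the functions $m_i$.

\begin{theorem}\label{sharp}
Let $X_1,X_2$ be infinite metrizable compacta, let $m_1:X_2\to\R$ and $m_2:X_1\to\R$ be bounded and usc, and let $\e_1,\e_2\ge0$. The following conditions are equivalent:
\begin{enumerate}
\item every game with bounded usc payoffs and best payoffs $m_1,m_2$ has an $(\e_1,\e_2)$-equilibrium;
\item $\e_1\ge\omega(m_1)$ and $\e_2\ge\omega(m_2)$.
\end{enumerate}
In particular, all these games have an equilibrium if and only if $m_1$ and $m_2$ are continuous.
\end{theorem}

\begin{proof}
Theorem~\ref{main} shows that (2) implies (1). Suppose that, say, $\e_1<\omega(m_1)$. Choose $y_\infty\in X_2$ and real numbers $r,c$ with
$$
\underline m_1(y_\infty)<r<m_1(y_\infty)-\e_1,\qquad c<\min_{i=1,2}(\inf m_i-\e_i).
$$
The set $O=\{m_1<r\}$ is open and $y_\infty\in\overline O\setminus O$. Take distinct points $y_0,y_1,\ldots\in O$ converging to $y_\infty$. Take open sets $U_k\ni y_k$ whose closures are pairwise disjoint, lie in $O$, and have diameters tending to $0$. In $X_1$ choose distinct points $x_0,x_1,\dots,x_\infty$ with $x_k\to x_\infty$, and let $S$ be the set of these points. The following subsets of $X_1\times X_2$ are closed, and the first two are disjoint:
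\begin{align*}
C&=\{(x_\infty,y_\infty)\}\cup\bigcup_{k<\infty}\{x_{k+1}\}\times\overline{U_k},\\
C'&=\{x_0\}\times\Bigl(X_2\setminus\bigcup_{k<\infty}U_k\Bigr),\\
C''&=\{(x,y_k)\mid 0\le k\le\infty,\ \operatorname{dist}(x,x_k)=\operatorname{dist}(x,S)\}.
\end{align*}
Let $p_1(x,y)$ be $\min\{m_1(y),r\}$ on $C$, $m_1(y)$ on $C'$, and $c$ elsewhere. Let $p_2(x,y)$ be $m_2(x)$ on $C''$ and $c$ elsewhere. These payoffs are bounded and usc, and their best payoffs are $m_1$ and $m_2$.

Assume that $\ell$ is an $(\e_1,\e_2)$-equilibrium. For a possible $x\in X_1$, a point $y$ attaining $P_1(x,\ell)$ is possible and satisfies
$$
p_1(x,y)+\ell_2(y)\ge V_1(\ell)-\e_1\ge m_1(y)+\ell_2(y)-\e_1.
$$
By the choice of $c$ and $r$, the pair $(x,y)$ lies in $C\cup C'$ and differs from $(x_\infty,y_\infty)$. So $x=x_k$ with $k<\infty$. In the same way, for each possible $y\in X_2$ there is a possible $x$ with $(x,y)\in C''$. Since $x\in S$, it follows that $y=y_j$ for some $j<\infty$ such that $x_j$ is possible.

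Let $k$ be the least index with $x_k$ possible. Then $(x_k,y_j)\in C\cup C'$ for some $j<\infty$ with $x_j$ possible. But $y_j\in U_j$ forces $k=j+1$, contrary to the choice of $k$.
\end{proof}

Adding players with a single strategy shows that the bound in Theorem~\ref{main}(1) cannot be lowered in general for any $n$.

We close the section by comparing the two solution concepts. By \eqref{sand}, at an equilibrium $r_i(\ell)=V_i(\ell)$, and no deviation in $\Delta X_i$ gives more. So every equilibrium is a Nash max-equilibrium, which extends \cite[Proposition~1]{R} to $n$ players and bounded usc payoffs. Problem~1 of \cite{R} asks whether, for two players, this implication holds for arbitrary capacities. It does not.

\begin{ex}
Let $X_1=X_2=\{a,b\}$, $p_1(a,\cdot)=1$, $p_1(b,\cdot)=0$ and $p_2=0$. Let $\nu$ be the capacity which vanishes on both singletons. It vanishes on the complement of every nonempty set, so $(\nu,\nu)$ is an equilibrium under uncertainty. For any capacity $\nu'$ on $X_1$, the formula for the tensor product in \cite[Section~2]{R} gives $(\nu'\otimes\nu)(\{a\}\times X_2)=\nu'(\{a\})$. Hence player $1$ receives $\max\{0,1+\ln\nu'(\{a\})\}$ in the game in capacities. This is $0$ for $\nu'=\nu$ and $1$ for the Dirac capacity at $a$. So $(\nu,\nu)$ is not a Nash max-equilibrium.
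\end{ex}

\section{Computation of equilibria}

There is another bound on the error, which does not involve jumps and needs no topological fixed point theorem. The argument is an elimination procedure in the spirit of \cite{BW,BFS}. Finite games are assumed to be given in normal form, that is, by full tables of rational payoffs.

\begin{theorem}\label{half}
Every game with usc payoffs in $[0,1]$ has a $1/2$-equilibrium with weights in $\{0,-\infty\}$. If each $p_i$ takes at most two values, it has an equilibrium with such weights. For finite games these profiles can be found in polynomial time. For each $\e<1/2$ there is a two-player game with usc payoffs in $[0,1]$ and no $\e$-equilibrium.
\end{theorem}

\begin{proof}
Put $W_i=\{p_i\ge1/2\}$ for the first claim and $W_i=\{p_i=\max p_i\}$ for the second. For a nonempty closed box $A=\prod_jA_j$ define the closed set
$$
G_i(A)=\{x_i\in X_i\mid (x_i,y)\in W_i\text{ for some }y\in A_{-i}\}.
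$$
It depends monotonically on $A_{-i}$ and does not depend on $A_i$. Call $A$ stable if $G_i(A)\subset A_i$ for all $i$. The box $X$ is stable, and so is the intersection of a chain of stable boxes. If $A$ is stable and $G_i(A)\ne\emptyset$, then replacing $A_i$ by $G_i(A)$ gives a stable box. By Zorn's lemma there is therefore a stable $A$ such that each $G_i(A)$ is either empty or equal to $A_i$. In a finite game such a box is reached from $X$ after at most $\sum_j|X_j|$ replacements.

Let $\ell_i$ be $0$ on $A_i$ and $-\infty$ elsewhere, so that $P_i(x_i,\ell)=\max_{y\in A_{-i}}p_i(x_i,y)$. Consider the first claim. If $G_i(A)=A_i$, then $P_i\ge1/2$ on $A_i$ and $V_i\le1$. If $G_i(A)=\emptyset$, then $P_i\ge0$ and $V_i<1/2$. So $\ell$ is a $1/2$-equilibrium. For the second claim, in the same two cases $P_i=\max p_i$ on $A_i$, or $P_i$ is constant on $X_i$. So $\ell$ is an equilibrium.

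For the last claim, use the construction in Theorem~\ref{sharp} with $X_1=X_2=[0,1]$, $m_2=1/2$, $m_1(0)=1$ and $m_1=1/2$ elsewhere. We may take $c=0$, and then all payoffs lie in $[0,1]$.
\end{proof}

For finite two-player games an exact equilibrium is easy to compute \cite{AGM}. In our notation, one follows best replies until they cycle. On the strategies of the cycle one takes $\ell_1=-m_2$ and $\ell_2=-m_1$ up to additive constants, and elsewhere one takes $-\infty$. We shall show that for three players even an error below $1/2$ is PPAD-hard to achieve. We need two known results.

Etessami and Yannakakis \cite{EY} proved that $\text{Linear-FIXP}=\text{PPAD}$. In particular, if a self-map of a cube is given by a circuit with gates $+,-,\max,\min$ and rational constants, then finding a rational fixed point is in PPAD.

An instance of \textsc{Pure-Circuit} is a finite set of nodes together with gates of the two types below. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution is a map $\chi$ from the nodes to $\{0,1,\bot\}$ satisfying the following conditions.
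\begin{itemize}
\item NOR, with inputs $u,u'$ and output $w$: if $\chi(u)=\chi(u')=0$, then $\chi(w)=1$; if $\chi(u)=1$ or $\chi(u')=1$, then $\chi(w)=0$.
\item PURIFY, with input $u$ and outputs $w_0,w_1$: at least one of $\chi(w_0),\chi(w_1)$ is not $\bot$; if $\chi(u)\ne\bot$, then $\chi(w_0)=\chi(w_1)=\chi(u)$.
\end{itemize}
Deligkas, Fearnley, Hollender and Melissourgos \cite[Theorem~2.1]{DFHM} proved that finding a solution is PPAD-complete.

\begin{theorem}\label{ppad}
Fix $n\ge3$ and $0\le\e<1/2$. The problem of finding an $\e$-equilibrium, with weights in $\mathbb Q\cup\{-\infty\}$, of a finite $n$-player game with payoffs in $[0,1]$ is PPAD-complete. It is hard already for payoffs in $\{0,1/2,1\}$.
\end{theorem}

\begin{proof}
\emph{Membership.} Consider the cube of all tuples of functions $\ell_i:X_i\to[-1,0]$, with $P_i$ defined by \eqref{P}. Put $c_i(\ell)=\max_z(\ell_i(z)+P_i(z,\ell))$ and
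$$
F_i(\ell)(x_i)=\max\{-1,\ \ell_i(x_i)+P_i(x_i,\ell)-c_i(\ell)\}.
$$
Then $F$ is a self-map of the cube, computed by a circuit of the above kind and of polynomial size. At a fixed point we have $\max\ell_i=0$ and $P_i(x_i,\ell)\le c_i(\ell)$, with equality whenever $\ell_i(x_i)>-1$. Replace each value $-1$ by $-\infty$. This does not change $P_i$, since the affected terms of \eqref{P} were at most $0$, while a term with $\ell_{-i}(y)=0$ is at least $0$. We obtain an exact equilibrium.

\emph{The reduction.} Players with a single strategy can be added, so let $n=3$. Payoffs, weights and errors can be doubled simultaneously. We therefore use the payoffs $0,1,2$ and assume only that $\e<1$.

Take an instance of \textsc{Pure-Circuit} with nodes $0,\dots,N-1$. To each node $w$ we attach a bit $\beta_w$ and a set $T_w$ of pairs consisting of a node and a bit:
\begin{itemize}
\item for a NOR gate, $\beta_w=0$ and $T_w=\{(u,1),(u',1)\}$;
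\item for a PURIFY gate and $c\in\{0,1\}$, $\beta_{w_c}=c$ and $T_{w_c}=\{(u,c)\}$.
\end{itemize}
Number the players $0,1,2$ modulo $3$. Player $i$ has the strategies
$$
(t,b)\in\Z_{12N}\times\{0,1\},\qquad t\equiv i\pmod 3.
$$
We call $t$ the time of the strategy. For $i\in\{0,1,2\}$ put $t(i,w)=12w+4i$. This time belongs to player $i$, and each time divisible by $4$ has exactly one such representation. The times $t(i,\cdot)$ will carry a copy of the circuit evaluated by player $i$.

Suppose that player $i$ chooses $(t,b)$, player $i-1$ chooses $(t',b')$, and player $i+1$ chooses $z$. If $t'\ne t-1$, put $p_i=0$. If $t'=t-1$, put
$$
p_i=\begin{cases}
1,&4\nmid t\text{ and }b=b',\\
1,&t=t(i,w)\text{ and }b\ne\beta_w,\\
2,&t=t(i,w),\ b=\beta_w\text{ and }z=(t(i,u)+1,c)\text{ with }(u,c)\in T_w,\\
0,&\text{otherwise.}
\end{cases}
$$
The game is constructed in polynomial time.

\emph{Decoding an $\e$-equilibrium $\ell$.} Each player has a reply worth at least $1$ to any pair of opposing strategies. Hence $V_j=V_j(\ell)\ge1$ for all $j$. For a possible strategy $x_j$, call a pair $y$ attaining $P_j(x_j,\ell)$ a witness. It satisfies
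\begin{equation}\label{wit}
p_j(x_j,y)+\ell_{-j}(y)\ge V_j-\e>0.
\end{equation}
So $p_j(x_j,y)>0$ and both components of $y$ are possible. In particular, if there is a possible strategy at time $t$, then there is one at time $t-1$. Therefore every time has a possible strategy.

Fix a player $i$ for whom $V_i$ is least. Call a strategy of any player \emph{high} if its weight is at least $\lambda=V_i-\e-1$. By \eqref{wit} and the choice of $i$, both components of a witness with payoff $1$ are high. For each node $w$ consider the nonempty set
$$
S_w=\{b\in\{0,1\}\mid (t(i,w),b)\text{ is possible}\}.
$$
We establish three facts.

(a) \emph{For each node $u$ there is $c_u\in S_u$ such that $(t(i,u)+1,c_u)$ is high.} Choose a possible strategy $(t(i,u)+2,c_u)$. Its witness has payoff $1$ and contains $(t(i,u)+1,c_u)$, which is thus high and possible. A witness for the latter contains $(t(i,u),c_u)$, so $c_u\in S_u$.

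(b) \emph{If $\beta_w\in S_w$, then $c\in S_u$ for some $(u,c)\in T_w$.} A witness for $(t(i,w),\beta_w)$ contains a possible strategy $(t(i,u)+1,c)$ with $(u,c)\in T_w$. A witness for this strategy contains $(t(i,u),c)$.

(c) \emph{If $(u,c_u)\in T_w$ for some $u$, then $S_w=\{\beta_w\}$.} Otherwise $(t(i,w),1-\beta_w)$ is possible. Its witness has payoff $1$, so player $i-1$ has a high strategy at time $t(i,w)-1$. Against this strategy and the high strategy $(t(i,u)+1,c_u)$, the reply $(t(i,w),\beta_w)$ earns $2$. Hence $V_i\ge2+\lambda=V_i+1-\e>V_i$, which is impossible.

Put $\chi(w)=b$ if $S_w=\{b\}$, and $\chi(w)=\bot$ if $S_w=\{0,1\}$. By (a), $c_u=\chi(u)$ whenever $\chi(u)\ne\bot$.

Consider a NOR gate. If both inputs have value $0$, then (b) gives $0\notin S_w$, so $\chi(w)=1$. If an input has value $1$, then (c) gives $\chi(w)=0$.

Consider a PURIFY gate. By (c), $\chi(w_{c_u})=c_u\ne\bot$. If $\chi(u)=c\ne\bot$, this says that $\chi(w_c)=c$. In that case (b) also gives $1-c\notin S_{w_{1-c}}$, so $\chi(w_{1-c})=c$. Thus $\chi$ is a solution, and it is computed from $\ell$ in polynomial time.
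\end{proof}

By Theorem~\ref{half} and \cite{AGM}, the problem becomes polynomial if the error is raised to $1/2$, or the number of payoff values is lowered to two, or the number of players is lowered to two.

\section{Conclusion}

For bounded upper semicontinuous payoffs on compacta, we found that an equilibrium under uncertainty with max-plus payoff exists as soon as the best payoff functions are continuous. Their values then determine a scale of possibility degrees which suffices for the equilibrium, and otherwise their jumps bound the error. For payoffs in $[0,1]$, the number $1/2$ is the threshold both for guaranteed existence in semicontinuous games and for PPAD-hardness in finite games with at least three players.

Theorem~\ref{sharp} shows that continuity is necessary, for each prescribed choice of best payoffs, only in the case of two players. We leave the general case open.

\begin{problem}
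Let $n\ge3$ and let $X_1,\dots,X_n$ be infinite metrizable compacta. For which bounded usc functions $m_1,\dots,m_n$ does every game with bounded usc payoffs and these best payoffs have an equilibrium?
\end{problem}

\end{document}
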